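\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Balancing sinusoidal demand under uncertain delays: an exponential slowdown of minimal-order passive internal models on long lines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The speed of load balancing under sinusoidal demand and supply is examined for the passive edge controllers of De Persis, which contain one copy of the exosystem. The gains may be chosen edge by edge with full knowledge of the graph. If the demand has a constant component, the integral gains are assumed to be at most a fixed multiple of the proportional gains. Every such design that tolerates independent measurement delays up to a fixed $\tau>0$ is shown to have convergence rate at most $Cne^{-c\ell}$, even when no delay is present. Here $n$ is the number of nodes and $\ell$ is the length of the longest chain of nodes of degree two. For small $\tau$, the best rate on a line or a ring is $e^{-\Theta(n)}$, whereas non-passive controllers of the same order attain the rate $c/n^2$ on every connected graph.
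\end{abstract}

\section{Introduction}

De Persis \cite{DP} proved that a distribution network with time-varying demand and supply can be balanced by placing passive copies of the exosystem at the edges of a spanning tree. The proof applies to networks of any size and does not require large or small gains. It gives no convergence rate. This paper asks how fast these controllers can be made by tuning, given that they must keep working when their measurements arrive slightly late.

{\it Main contribution.} Fix an exosystem with at least one nonzero frequency, and require load balancing for all constant delays in $[0,\tau]$, chosen independently at the edges. If the exosystem also generates constants, assume that the ratios of integral to proportional gains are bounded. The gains are otherwise free. We prove the following.
\begin{itemize}
\item If the graph contains a chain of $\ell$ nodes of degree two, every design has rate at most $Cne^{-c\ell}$ (Theorem \ref{th1}). On a large star no design exists at all (Corollary \ref{c1}).
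\item For small $\tau$, geometrically graded gains attain the rate $e^{-O(n)}$ on lines and rings, so the exponent has the right order. On combs and ladders, whose diameter is also of order $n$, a polynomial rate is attained (Theorem \ref{th2}).
\item For small $\tau$, non-passive edge controllers with the same internal model attain the rate $c/n^2$ on every connected graph (Theorem \ref{th3}).
\end{itemize}
Thus, among controllers of this order, passivity costs an exponential factor in time on a line. There is no such slowdown for constant demand.

{\it Literature review.} Passive edge controllers for constant in- and outflows are studied in \cite{WS}, and the design of \cite{DP} is extended to nonlinear output agreement in \cite{BDP}. These works establish asymptotic convergence. The closest negative results concern scale fragility. In \cite{TBS}, consensus of order three or more is shown to lose stability as the algebraic connectivity tends to zero, if the gains are not retuned. Sensitivity limits for strings of identical loops are given in \cite{PY}, and disturbance amplification in heterogeneous vehicle strings is studied in \cite{MB}. Unequal gains can improve the scaling of a stability margin \cite{BMH}, and in our problem they restore stability. The task is therefore to bound the rate over all graph-dependent tunings, and we know of no earlier bound of this kind for these controllers. In \cite{BM}, small transmission delays are shown to destroy periodic agreement trajectories. Our delays act on the relative measurements and leave the balanced trajectory intact.

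The use of phase compensation in internal models, which underlies Theorem \ref{th3}, is classical \cite{MeB}. The proof of Theorem \ref{th1} borrows analytic discs from the edge-of-the-wedge theorem \cite{Ru}, the equality of norm and structured singular value for complex symmetric matrices \cite{YK}, a convexity argument from Littlewood--Paley theory \cite{St}, and a resolvent estimate of the type in \cite{DS}. The versions we need are proved below.

Section \ref{sec1} states the problem and Section \ref{sec2} proves the limitation. Passive and non-passive designs are given in Section \ref{sec3}, and the last section lists open questions.

\section{Distribution networks and balancing under delays}\label{sec1}

Let $G$ be a connected undirected graph with $n\ge3$ nodes, $m$ edges and incidence matrix $B$. The model of \cite{DP} is
\begin{equation}\label{net}
\dot w=Sw,\qquad \dot x=B\lambda+Pw,\qquad z=B^Tx,
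\end{equation}
where $x$ collects the stored quantities, $\lambda$ the flows and $Pw$ the demand and supply. The matrix $S\in\R^{p\times p}$ is skew symmetric. Its eigenvalues are $\pm\ii\omega_1,\dots,\pm\ii\omega_q$, with $q\ge1$ and $0<\omega_1<\dots<\omega_q$, and possibly $0$. We write $\omega=\omega_1$. The matrix $P$ is arbitrary. We take the eigenvalues to be simple, since repeating them adds no new signals $Pw$ and no new transfer functions in (\ref{foster}) below.

With a delay $\tau_k$ at edge $k$, the controllers of \cite{DP} read
\begin{equation}\label{ctrl}
\dot\eta_k=S\eta_k-H_k^Tz_k(t-\tau_k),\qquad
\lambda_k=H_k\eta_k-g_kz_k(t-\tau_k).
\end{equation}
A \emph{passive design} is any choice of row vectors $H_k$ and numbers $g_k\ge0$. An edge with $H_k=0$ is static. The delay-free transfer function from $-z_k$ to $\lambda_k$ is
\begin{equation}\label{foster}
K_k(s)=g_k+\frac{r_{k0}}{s}+\sum_{j=1}^q\frac{r_{kj}\,s}{s^2+\omega_j^2},\qquad r_{kj}\ge0,
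\end{equation}
with $r_{k0}=0$ if $S$ is nonsingular. Every proper positive real rational function with poles in $\spec S$ has this form. Hence (\ref{ctrl}) covers all passive linear edge controllers whose dynamics consist of the internal model alone. The characteristic matrix of the closed loop is
\[
\Delta(s)=sI+B\diag\big(K_k(s)e^{-s\tau_k}\big)B^T .
\]

A design is \emph{$\tau$-robust} if $z(t)\to0$ for every $P$, all initial data and all $(\tau_1,\dots,\tau_m)\in[0,\tau]^m$. For given delays, it \emph{has rate $a$} if $z(t)=O(e^{-at})$ for every $P$ and all initial data. We denote by $\alpha$ the supremum of its rates when all delays are zero.

\medskip
\noindent{\bf Fast load balancing under delays.} Given $G$, $S$ and $\tau>0$, determine how large $\alpha$ can be for a $\tau$-robust passive design.

\begin{example}
Let $G$ be a line, let $K_k(s)=1+s/(s^2+\omega^2)$, and let all delays equal $\tau$, with $0<\omega\tau<\pi$. Each eigenvalue $\sigma>0$ of $BB^T$ gives the equation $se^{s\tau}+\sigma K_k(s)=0$. For small $\sigma$ it has a root near $\ii\omega$ with real part $\sigma\sin(\omega\tau)/(2\omega)+O(\sigma^2)$. Since the smallest $\sigma$ is of order $n^{-2}$, a long line is unstable. This computation needs equal gains, and Theorem \ref{th2} shows that its conclusion fails for suitable unequal gains.
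\end{example}

Throughout, $\|\cdot\|$ is the Euclidean or the spectral norm, and $c,C$ are positive constants whose values may change from line to line.

\section{Limits of passive regulators at the edges}\label{sec2}

Fix a number $\kappa\ge1$. The following restriction is in force in this section.

\begin{assumption}\label{a1}
For every edge $k$, $r_{k0}\le\kappa g_k$.
\end{assumption}

The assumption is void if $S$ is nonsingular. Lemmas \ref{l1}--\ref{l5} refer to a $\tau$-robust passive design that satisfies it. All constants in this section, including those implied by $O(\cdot)$, depend only on $S$, $\tau$ and $\kappa$. Set
\[
\gamma_k=g_k+\sum_{j=0}^q r_{kj},\qquad L_\gamma=B\diag(\gamma_k)B^T,\qquad L=B\diag(r_{k1})B^T,
\]
and let $\sigma$ be the second smallest eigenvalue of the Laplacian $L$.

\begin{lemma}\label{l1}
(i) For all delays in $[0,\tau]$, $\Delta(s)$ is nonsingular if $\re s\ge0$ and $s\notin\spec S\cup\{0\}$. (ii) $\|L_\gamma\|\le C$. (iii) $\sigma>0$.
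\end{lemma}

\begin{proof}
(i) If $\Delta(s)x_0=0$ and $x_0\ne0$, then $B^Tx_0\ne0$ because $s\neq0$. With $w=0$, the closed loop has a complex solution with $x=e^{st}x_0$. Its real or imaginary part violates $z\to0$.

(ii) Let $\nu\ge\nu_0:=\max\{2\pi/\tau,2\omega_q,1\}$. The delays can be chosen so that $K_k(\ii\nu)e^{-\ii\nu\tau_k}=-\ii|K_k(\ii\nu)|$ for all $k$. By (i), the real symmetric matrix $\nu I-B\diag(|K_k(\ii\nu)|)B^T$ is nonsingular. It is positive definite for large $\nu$, hence by continuity for $\nu=\nu_0$. By (\ref{foster}), $|K_k(\ii\nu_0)|\ge\gamma_k/(2\nu_0)$. Thus $\|L_\gamma\|\le2\nu_0^2$.

(iii) Suppose that $Ly=0$ for a real unit vector $y\perp\one$. Take zero delays, $x(0)=0$, $\eta(0)=0$ and $Pw=y\cos\omega t$. Then $\one^Tx=0$ and $z\to0$, so $x\to0$. The Laplace transform of $x$ therefore satisfies $\rho\hat x(\ii\omega+\rho)\to0$ as $\rho\downarrow0$. Since $r_{k1}(B^Ty)_k=0$ for all $k$, the row $y^T\Delta(s)$ has no pole at $\ii\omega$. This contradicts $y^T\Delta(s)\hat x(s)=s/(s^2+\omega^2)$.
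\end{proof}

\begin{remark}
This proof does not use Assumption \ref{a1}. By (ii), the assumption therefore holds automatically, with $\kappa=\kappa(S,\tau)$, for every $\tau$-robust design with unit proportional gains, which are the gains in \cite[Theorem 1]{DP}.
\end{remark}

A delay provides one real uncertain parameter per edge. Near the resonance $\ii\omega$, tolerance of these parameters implies tolerance of complex perturbations, with a radius that does not depend on the network.

\begin{lemma}\label{l2}
There are constants $\theta,\delta,\rho_0>0$ such that, for $0<\rho\le\rho_0$ and $s=\ii\omega+\ii\rho e^{-\ii\theta}$, the matrix
\[
se^{s\theta/\omega}I+B\diag\big((1+\delta_k)K_k(s)\big)B^T
\]
is nonsingular for all complex $\delta_k$ with $|\delta_k|\le\delta$.
\end{lemma}

\begin{proof}
Choose $0<\theta\le\omega\tau/2$ with $2\theta+\arctan(\kappa/\omega)<\pi/2$, and put $\zeta_0=\ii e^{-\ii\theta}$. As $\zeta_0$ has positive real and imaginary parts, it is interior to a half disc $\Omega=\{|\zeta-R|\le R',\ \im\zeta\ge0\}$ with $0<R'<R$. The function
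\[
f(\zeta)=\ii\,\frac{\zeta-R-\ii R'}{\zeta-R+\ii R'}
\]
satisfies $|f|\le1$ on $\Omega$, is real on the semicircle, and is not real at $\zeta_0$. For real $a_k,b_k$ with $|a_k|+|b_k|\le\theta$, let $F(\zeta)$ be the value of $\det\Delta(s)$ obtained by substituting
\[
s=\ii\omega+\rho\zeta,\qquad \tau_k=\big(\theta+a_k+b_kf(\zeta)\big)/\omega .
\]
The function $F$ is analytic near $\Omega$. On the semicircle the $\tau_k$ are real and lie in $[0,\tau]$, so $F\ne0$ there by Lemma \ref{l1}(i).

On the diameter, $\zeta$ is real and positive. By Assumption \ref{a1}, $K_k(s)$ is a nonnegative combination of
\[
1,\qquad 1+\frac\kappa s,\qquad \frac{s}{s^2+\omega^2},\qquad \frac{s}{s^2+\omega_j^2}\quad(j\ge2).
\]
Up to $O(\rho)$, these numbers have arguments $0$, $-\arctan(\kappa/\omega)$, $0$ and $\pi/2$. Up to the same error, $s$ has argument $\pi/2$ and $e^{-s\tau_k}$ has argument in $[-2\theta,0]$. For small $\rho_0$, all terms of
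\[
x^*\Delta(s)x=s\|x\|^2+\sum_kK_k(s)e^{-s\tau_k}|(B^Tx)_k|^2
\]
thus lie in one closed sector of opening less than $\pi$. The first term is nonzero for $x\ne0$, so $F\ne0$ on the diameter too.

Now scale all $a_k,b_k$ continuously to zero. No zero of $F$ meets the boundary of $\Omega$, so the number of zeros inside is constant. It is zero at the end, by Lemma \ref{l1}(i). Hence $F(\zeta_0)\ne0$ for all admissible $a_k,b_k$. The numbers $a_k+b_kf(\zeta_0)$ cover a fixed complex neighborhood of $0$. Since $|s|\ge\omega$, the factors $\exp(-s(a_k+b_kf(\zeta_0))/\omega)$ cover a fixed neighborhood of $1$, independently for each $k$.
\end{proof}

It follows that approximate eigenvectors of $L$ cannot vary slowly across the edges.

\begin{lemma}\label{l3}
There are constants $C_1,\mu_0>0$ such that, for all $0<\mu\le\mu_0$ and $x\in\R^n$,
\begin{equation}\label{damp}
\|x\|^2\le C_1\big(\|(I-L/\mu)x\|^2+x^TL_\gamma x\big).
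\end{equation}
\end{lemma}

\begin{proof}
Take $s$ as in Lemma \ref{l2} with $\rho=\mu/(2\omega)$ small. Then $se^{s\theta/\omega}=\ii\omega e^{\ii\theta}(1+O(\rho))$ and $K_k(s)=r_{k1}/(2\ii\rho e^{-\ii\theta})+O(\gamma_k)$. Therefore
\begin{equation}\label{xi}
\xi_k:=-\frac{K_k(s)}{se^{s\theta/\omega}}=\frac{r_{k1}}{\mu}+O(\gamma_k).
\end{equation}
Let $Q=B\diag(\xi_k^{1/2})$, with any choice of square roots, and $X=QQ^T$. By Lemma \ref{l2}, $I-X-Q\diag(\delta_k)Q^T$ is nonsingular whenever all $|\delta_k|\le\delta$. Hence so is $I-\diag(\delta_k)M$, where $M=Q^T(I-X)^{-1}Q$.

The matrix $M$ is complex symmetric. By the Takagi factorization \cite{HJ}, there is $y\ne0$ with $My=\|M\|\bar y$. If $\|M\|\ge1/\delta$, take $\delta_k=y_k/(\|M\|\bar y_k)$, and $\delta_k=0$ where $y_k=0$. Then $\diag(\delta_k)My=y$, a contradiction. Thus $\|M\|<1/\delta$.

By (\ref{xi}), $|\xi_k|-\re\xi_k\le C\gamma_k$. Lemma \ref{l1}(ii) then gives a constant $b>0$ such that
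\[
\re\,v^*(bI+X)v\ge\|v\|^2+\|Q^Tv\|^2\qquad\text{for all }v\in\CC^n.
\]
So $Y=(bI+X)^{-1}$ satisfies $\|Y\|\le1$ and $\|YQ\|=\|Q^TY\|\le1$. Since $QMQ^T=X^2(I-X)^{-1}$, we have the identity of rational functions of $X$
\[
(I-X)^{-1}=b(b+2)Y-b^2(b+1)Y^2+(b+1)^2\,YQMQ^TY .
\]
It yields $\|x\|\le C\|(I-X)x\|$. Finally, (\ref{xi}), the Cauchy--Schwarz inequality and Lemma \ref{l1}(ii) give $\|(X-L/\mu)x\|^2\le Cx^TL_\gamma x$.
\end{proof}

A \emph{chain of length $\ell$} is a path of $\ell$ nodes, each of degree two in $G$. The next lemma is the central step. We decompose the indicator of a block of the chain according to the scales of the spectrum of $L$. Its squared norm is of order $\ell$, while (\ref{damp}) lets each dyadic scale carry only a bounded amount, apart from a small leakage into the rest of the graph. The number of scales must then be at least of order $\ell$.

\begin{lemma}\label{l4}
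If $G$ contains a chain of length $\ell$, then $\sigma\le Ce^{-c\ell}$.
\end{lemma}

\begin{proof}
Since $\sigma\le\|L_\gamma\|\le C$, we may assume that $\ell$ is large. Label the chain $1,\dots,\ell$, and let $\mathcal O$ be the set of all nodes other than $2,\dots,\ell-1$. Every edge other than the chain edges $\{j,j+1\}$, $1\le j<\ell$, has both ends in $\mathcal O$. Write $\|x\|_{\mathcal O}$ for the norm of the restriction of $x$ to $\mathcal O$.

Let $\varepsilon\in(0,1/4]$ be a constant to be fixed later. Let $v$ be the indicator of a block $J$ of $b=\lfloor\varepsilon\ell\rfloor$ consecutive nodes in the middle of the chain, and put
\[
u_\mu=(I+L/\mu)^{-1}v,\qquad\text{so that}\qquad Lu_\mu=\mu(v-u_\mu).
\]
The matrix $(I+L/\mu)^{-1}$ is doubly stochastic. The entries of $u_\mu$ thus lie in $[0,1]$ and sum to $b$.

\emph{Step 1: variation along the chain.} Consider the fluxes $r_{k1}(u_\mu(j+1)-u_\mu(j))$, with $k=\{j,j+1\}$. As $Lu_\mu$ is nonnegative on $J$ and nonpositive elsewhere, the fluxes form three monotone runs, hence at most six runs of constant sign. At most one chain edge has $r_{k1}=0$, because $\sigma>0$. Apart from that edge, the chain splits into at most seven pieces on which $u_\mu$ is monotone. Therefore
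\begin{equation}\label{tv}
\sum_{j=1}^{\ell-1}\big(u_\mu(j+1)-u_\mu(j)\big)^2\le8 .
\end{equation}

\emph{Step 2: leakage.} At a node outside $J$ where $u_\mu>0$, we have $Lu_\mu<0$, so some neighbor has a larger value. Starting in $\mathcal O$ and moving to larger values, we visit at least $\ell/3$ nodes before reaching $J$. Hence $u_\mu\le3b/\ell\le3\varepsilon$ on $\mathcal O$, for every $\mu$.

Fix $a\in(0,1)$ and put $h=3\varepsilon/(1-a)$. The resolvent identity gives
\[
u_{a\mu}=au_\mu+(1-a)y,\qquad y=(I+L/(a\mu))^{-1}u_\mu\ge0 .
\]
In particular, $u_\mu$ and $y$ take values in $[0,h]$ on $\mathcal O$. Let $\Phi(t)=t^2$ on $[0,h]$ and $\Phi(t)=2ht-h^2$ for $t>h$. Set $E(\mu)=\sum_j\Phi(u_\mu(j))$, the sum being over all nodes, so that $0\le E\le2hb$. By Jensen's inequality, $\sum_j\Phi(y_j)\le E(\mu)$. As $\Phi$ is convex, and quadratic on $[0,h]$,
\[
E(a\mu)\le E(\mu)-a(1-a)\|u_\mu-y\|_{\mathcal O}^2
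=E(\mu)-\frac a{1-a}\|u_{a\mu}-u_\mu\|_{\mathcal O}^2 .
\]
The integral of $E(\mu)-E(a\mu)$ against $d\mu/\mu$ telescopes and is at most $2hb\log(1/a)$. Thus
\begin{equation}\label{leak}
\int_0^\infty\|u_{a\mu}-u_\mu\|_{\mathcal O}^2\,\frac{d\mu}\mu\le\frac{6\log(1/a)}a\,\varepsilon b .
\end{equation}

\emph{Step 3: a narrow filter.} We choose $\psi(t)=c_0t^N/\prod_{j=1}^{2N}(t+a_j)$, with $N\ge2$ and distinct $a_j\in(0,1)$, such that
\[
\int_0^\infty\psi(t)^2\frac{dt}t=1,\qquad \int_0^\infty(1-t)^2\psi(t)^2\frac{dt}t\le\frac1{4C_1}.
\]
To see that this is possible, first take all $a_j=1$. The probability measure $\psi^2dt/t$ then has first and second moments $\frac{2N}{2N-1}$ and $\frac{2N(2N+1)}{(2N-1)(2N-2)}$, which tend to $1$. Fix $N$ large, perturb the $a_j$ slightly and renormalize. The filter depends only on $C_1$.

In partial fractions, $\psi(t)=\sum_jc_ja_j/(a_j+t)$ with $\sum_jc_j=\psi(0)=0$. Hence
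\begin{equation}\label{xmu}
x_\mu:=\psi(L/\mu)v=\sum_{j=1}^{2N}c_j(u_{a_j\mu}-u_\mu).
\end{equation}

\emph{Step 4: counting scales.} The kernel of $L$ is spanned by $\one$. By the spectral theorem,
\[
\int_0^\infty\|x_\mu\|^2\frac{d\mu}\mu=b-\frac{b^2}n\ge\frac{3b}4,\qquad
C_1\int_0^\infty\|(I-L/\mu)x_\mu\|^2\frac{d\mu}\mu\le\frac b4 .
\]
As $\psi(t)^2\le Ct$, the range $\mu>\mu_0$ contributes at most $Cv^TLv$ to the first integral. This is bounded by a constant, since only two edges leave $J$. Integrating (\ref{damp}) therefore gives
\begin{equation}\label{count}
\frac b2-C\le C_1\int_0^{\mu_0}x_\mu^TL_\gamma x_\mu\,\frac{d\mu}\mu .
\end{equation}
The edges outside the chain contribute at most $\|L_\gamma\|\|x_\mu\|^2_{\mathcal O}$ to $x_\mu^TL_\gamma x_\mu$. By (\ref{leak}) and (\ref{xmu}), their share of the right-hand side of (\ref{count}) is at most $C\varepsilon b$, with $C$ independent of $\varepsilon$. Fix $\varepsilon$ so that this is at most $b/4$.

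The chain edges contribute at most $C$ to $x_\mu^TL_\gamma x_\mu$, by (\ref{tv}) and (\ref{xmu}). They also contribute at most $C\|x_\mu\|^2\le Cb\mu/\sigma$, because $\psi(0)=0$ and $\psi(t)^2\le C/t$. Using the second bound for $\mu\le\sigma/b$ and the first otherwise, we obtain
\[
b\le C+C\max\{0,\log(b\mu_0/\sigma)\}.
\]
For large $\ell$ this gives $\sigma\le Cbe^{-cb}$, and the claim follows from $b=\lfloor\varepsilon\ell\rfloor$.
\end{proof}

\begin{lemma}\label{l5}
The delay-free rate satisfies $\alpha\le Cn\sqrt\sigma$.
\end{lemma}

\begin{proof}
Assume $\alpha>0$. With $\overline S=I_m\otimes S$ and $\overline H=\mathrm{block.diag}(H_k)$, the delay-free closed loop has the state matrix
\[
A=\begin{pmatrix}-B\diag(g_k)B^T&B\overline H\\-\overline H^TB^T&\overline S\end{pmatrix},\qquad A+A^T\le0 .
\]
Let $\mathcal C$ be the complex span of the columns of $\overline S^j\overline H^TB^T$, $0\le j<p$. Restrict $A$ to the invariant subspace $\one^\perp\times\mathcal C$, whose dimension is $N\le(p+1)n$. An eigenvector $(0,\eta)$ would satisfy $B\overline H\,\overline S^j\eta=0$ for all $j$, so that $\eta\perp\mathcal C$ and $\eta=0$. Every eigenvalue is therefore visible in $z$ and has real part at most $-\alpha$.

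On this subspace, $M=(\ii\omega I-A)^{-1}$ satisfies $M+M^*\ge0$, and its eigenvalues have modulus at most $1/\alpha$. In a Schur basis, the strictly triangular part of $M$ has Frobenius norm at most $\|M+M^*\|_F\le\tr(M+M^*)\le2N/\alpha$. Thus $\|M\|\le(2N+1)/\alpha$.

Let $Ly=\sigma y$ with $\|y\|=1$. Let $\Pi$ be the orthogonal projector onto the $\ii\omega$-eigenspace of $\overline S$, and put $\eta=\Pi\overline H^TB^Ty\in\mathcal C$. Since $B\overline H\Pi\overline H^TB^T=L/2$, we have $\|\eta\|^2=\sigma/2$ and $\|(\ii\omega I-A)(0,\eta)\|=\sigma/2$. Hence $\|M\|\ge\sqrt{2/\sigma}$.
\end{proof}

\begin{theorem}\label{th1}
Let $S$ have a nonzero frequency, and let $\tau>0$ and $\kappa\ge1$. There are $c,C>0$, depending only on $S,\tau,\kappa$, with the following property. On every connected graph with $n$ nodes that contains a chain of length $\ell$, every $\tau$-robust passive design (\ref{ctrl}) satisfying Assumption \ref{a1} has
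\[
\alpha\le C\,n\,e^{-c\ell}.
\]
\end{theorem}

\begin{proof}
Combine Lemmas \ref{l4} and \ref{l5}.
\end{proof}

\begin{corollary}\label{c1}
There is $n_0=n_0(S,\tau,\kappa)$ such that a star with more than $n_0$ nodes admits no $\tau$-robust passive design (\ref{ctrl}) satisfying Assumption \ref{a1}.
\end{corollary}

\begin{proof}
On a star, $\tr L_\gamma$ is twice the diagonal entry at the center. So $\tr L\le\tr L_\gamma\le C$, and $L$ has at least $n-1-C/\mu_0$ orthonormal eigenvectors with eigenvalues in $(0,\mu_0]$. By (\ref{damp}), each of them satisfies $x^TL_\gamma x\ge1/C_1$. Their number is thus at most $C_1\tr L_\gamma$, which bounds $n$.
\end{proof}

\setcounter{example}{0}
\begin{example}
(Cont'd) Let a fixed demand containing all the frequencies of $S$ act at one end of the line. The tuning of \cite{DP} has $g_k=1$ and $H_k=\pm(k/n)H$ for a fixed row $H$. Then $\sigma$ is bounded below by a constant times $n^{-4}$. By Lemma \ref{l4}, for every $\tau>0$ this tuning fails to be $\tau$-robust once $n$ is large.
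\end{example}

\section{Design of regulators that tolerate delays}\label{sec3}

As in \cite{DP}, the dynamic controllers are now placed on a spanning tree $T$. Let $\beta=1$ if $S$ is singular and $\beta=0$ otherwise. We use two elementary facts. First, a unit vector $x\perp\one$ has two entries at distance at least $n^{-1/2}$. The Cauchy--Schwarz inequality along the path of $T$ that joins them gives, for $z=B^Tx$ and any positive weights $e_k$,
\begin{equation}\label{path}
\sum_{k\in T}e_k|z_k|^2\ge\Big(n\max_{\text{paths in }T}\ \sum_{k\in\text{path}}\frac1{e_k}\Big)^{-1}.
\end{equation}
Second, let $f(s)=\sum_jc_j/(s-\ii\nu_j)$ be a fixed finite sum with $c_j>0$ and distinct real $\nu_j$. Then
\begin{equation}\label{theta}
\re f(s)=\Xi(s)\re s,\qquad 0<\Xi(s):=\sum_j\frac{c_j}{|s-\ii\nu_j|^2}\le C\big(1+|f(s)|^2\big),
\end{equation}
because one term dominates near each pole and $\Xi$ is bounded elsewhere.

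\begin{lemma}\label{l6}
Let each edge of $T$ carry a controllable and observable linear controller with state matrix $S$, and let the other edges be static. Fix the delays and $a>0$. Suppose that $\Delta(s)x\ne0$ for all unit vectors $x\perp\one$ in $\CC^n$ and all $s\notin\spec S$ with $\re s\ge-a$. Then the design has rate $a$.
\end{lemma}

\begin{proof}
There is a flow $\lambda^w$, supported on $T$ and linear in $w$, such that $B\lambda^w+Pw$ is a multiple of $\one$. By observability, the controllers can generate it with zero input. This gives a solution with $z=0$, whatever the delays. Subtracting it and projecting $x$ onto $\one^\perp$ leaves an autonomous linear retarded system. Its solutions are $O(e^{-at})$ if it has no nonzero solution $e^{st}(x,\eta)$ with $\re s\ge-a$ \cite{HV}.

For $s\notin\spec S$, the hypothesis excludes such a solution. For $s\in\spec S$, controllability forces $z_k=0$ on $T$, so $x=0$. Then $B\lambda=0$ with $\lambda$ supported on $T$, so $\lambda=0$, and observability gives $\eta=0$.
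\end{proof}

{\it Passive regulators.} Let $G$ have maximum degree at most $d$. Up to Corollary \ref{c2}, constants depend only on $S$ and $d$. Choose $0<r_k\le1$ on $T$ and $r_k=0$ elsewhere, and consider the passive design
\begin{equation}\label{design}
K_k(s)=1+r_k\varphi(s),\qquad \varphi(s)=\frac\beta s+\sum_{j=1}^q\frac s{s^2+\omega_j^2}.
\end{equation}
It satisfies Assumption \ref{a1}, and $L=B\diag(r_k)B^T$. Put $r_*=\min_{k\in T}r_k$. Call a unit vector $x\perp\one$ in $\CC^n$ a \emph{$\delta$-mode} if, with $\mu=x^*Lx$,
\begin{equation}\label{mode}
\|B^Tx\|\le\delta,\qquad |v^*(I-L/\mu)x|\le\delta\big(\|v\|^2+v^*Lv/\mu\big)^{1/2}\quad\text{for all }v\in\CC^n .
\end{equation}
The next lemma is a partial converse of Lemma \ref{l3}.

\begin{lemma}\label{l7}
For every $\delta>0$ there is $\tau_0=\tau_0(S,d,\delta)>0$ such that, if there is no $\delta$-mode, the design (\ref{design}) has rate $cr_*/n^4$ for all delays in $[0,\tau_0]$.
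\end{lemma}

\begin{proof}
Let $a=cr_*/n^4$, with $c\le1$ and $\tau_0\le1$ small. Suppose that $\Delta(s)x=0$ for some $s,x$ as in Lemma \ref{l6}. Since $\varphi$ is bounded near infinity, $|s|\le C$, and so $e^{-s\tau_k}=1+O(\tau_0|s|)$. Put $z=B^Tx$, $Z=\|z\|^2$ and $\mu=x^*Lx$. Then $\mu\le Z\le2d$, and (\ref{path}) gives $Z\ge n^{-2}$ and $\mu\ge r_*n^{-2}$. Writing $\varphi=\varphi(s)$, the equation $x^*\Delta(s)x=0$ becomes
\begin{equation}\label{energy}
s+Z+\varphi\mu=O\big(\tau_0|s|(Z+|\varphi|\mu)\big).
\end{equation}
For small $\tau_0$, this implies $|\varphi|\mu\le2(|s|+Z)\le C$, and hence $|\varphi|\le Cn^2/r_*$. By (\ref{theta}),
\[
\re(s+\varphi\mu)\ge-a\big(1+C(1+|\varphi|^2)\mu\big)\ge-Can^2/r_*\ge-Z/2
\]
if $c$ is small. The real part of (\ref{energy}) now gives $Z\le C\tau_0|s|(Z+|s|)$, and so $Z\le C\tau_0|s|^2$. In particular $s\ne0$. Dividing (\ref{energy}) by $s$ gives $-\varphi/s=(1+O(\tau_0))/\mu$. The equation $\Delta(s)x/s=0$ then takes the form
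\[
(I-L/\mu)x=B\diag\big(O(1/|s|)+O(\tau_0)\,r_k/\mu\big)z .
\]
By the Cauchy--Schwarz inequality, $x$ is a $C\sqrt{\tau_0}$-mode. This is impossible if $C\sqrt{\tau_0}\le\delta$, so Lemma \ref{l6} applies.
\end{proof}

\begin{theorem}\label{th2}
There are $\tau_0,c>0$, depending only on $S$ and $d$, such that the following hold on every connected graph of maximum degree at most $d$.
\begin{enumerate}
\item[(a)] If the diameter is $D$, some passive design (\ref{design}) has rate $c\,n^{-4}(2d)^{-D}$ for all delays in $[0,\tau_0]$.
\item[(b)] Suppose that there is a spanning tree $T$ such that every node is a leaf of $T$ or is adjacent in $G$ to one, as in a comb or a ladder. Then some passive design (\ref{design}) has rate $c\,n^{-6}$ for all delays in $[0,\tau_0]$.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (a), take a shortest-path tree with any root $o$, and set $r_k=(2d)^{-j}$ on its edges between depths $j$ and $j+1$. In case (b), take as root $o$ a node that is not a leaf. Set $r_k=n^{-2}$ on the edges of $T$ that end in a leaf, and $r_k=1$ on its other edges.

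By Lemma \ref{l7}, it suffices to exclude $\delta$-modes for $\delta=W^{-2}$, where $W$ is large and depends only on $d$. Let $x$ be such a mode, with $z=B^Tx$ and $\mu=x^*Lx$. Call an edge \emph{stiff} if $r_k>W\mu$. The other edges contribute at most $W\delta^2$ to $\sum_kr_k|z_k|^2/\mu=1$, so stiff edges exist.

Consider first case (b) when the leaf edges are not stiff. Let $v$ equal $x$ on the leaves and $0$ elsewhere. Then (\ref{mode}) gives $\|v\|^2\le\delta(W+\sqrt{1+W})\|v\|$, so $\|v\|\le3/W$. Every other node is adjacent to a leaf, and therefore $1=\|x\|^2\le(1+2d)\|v\|^2+2\delta^2$. This is false for large $W$.

In all remaining cases, the stiff edges form a subtree that contains $o$. Let $v=x-x_o\one$ on its nodes and $v=0$ elsewhere. We claim that
\begin{equation}\label{poinc}
\|v\|^2\le2d/W .
\end{equation}
In case (b) all of $T$ is stiff, and the Cauchy--Schwarz inequality along the paths from $o$ gives $\|v\|^2\le2n^2\mu<2/W$. In case (a) the subtree consists of the nodes of depth at most some $h$, with $(2d)^{1-h}>W\mu$. Let $j(k)$ be the smaller depth of the ends of edge $k$. For a node $i$ of the subtree, $|v_i|^2\le\sum_k2^{h-j(k)}|z_k|^2$, where the sum runs over the path from $o$ to $i$. Edge $k$ lies on at most $d^{h-j(k)}$ such paths. Hence $\|v\|^2\le(2d)^h\mu<2d/W$, which proves (\ref{poinc}).

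The vector $B^Tv$ agrees with $z$ on the stiff edges, and $\|B^Tv\|^2\le2d\|v\|^2\le4d^2/W$. Therefore
\[
v^*Lv/\mu\le1+4d^2,\qquad |v^*Lx|/\mu\ge1-W\delta^2-2d\sqrt W\delta,\qquad |v^*x|\le\sqrt{2d/W}.
\]
For large $W$ these bounds contradict (\ref{mode}).
\end{proof}

Theorems \ref{th1} and \ref{th2}(a) determine the order of the exponent on lines and rings.

\begin{corollary}\label{c2}
Fix $S$, $\kappa\ge1$ and $0<\tau\le\tau_0(S,2)$. On the line and on the ring with $n$ nodes, the supremum of $\alpha$ over the $\tau$-robust passive designs (\ref{ctrl}) satisfying Assumption \ref{a1} is $e^{-\Theta(n)}$ as $n\to\infty$.
\end{corollary}

\begin{remark}{\bf (Dead ends provide damping)}
Attaching one extra storage node to each node of a line produces a comb. This creates no new route and shortens no distance. Yet, for small $\tau$, it changes the best rate from exponential to polynomial in $n$.
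\end{remark}

{\it Non-passive regulators.} Let $T$ be any spanning tree, and let $d_k$ be the larger of the degrees in $T$ of the two ends of edge $k\in T$. Set $K_k=0$ outside $T$, and on $T$ set
\begin{equation}\label{np}
K_k(s)=\frac{(s+\beta)F(s)}{d_k},\qquad F(s)=\frac1s+\sum_{j=1}^q\frac s{s^2+\omega_j^2}.
\end{equation}
This transfer function is proper, and its poles are simple and are exactly the eigenvalues of $S$. It thus has a minimal realization with state matrix $S$, of the same order as (\ref{ctrl}).

\begin{theorem}\label{th3}
There are $\tau_1,c>0$, depending only on $S$, such that on every connected graph the design (\ref{np}) has rate $c/n^2$ for all delays in $[0,\tau_1]$.
\end{theorem}

\begin{proof}
Constants in this proof depend only on $S$. The weights $1/d_k$ at any node sum to at most $1$, and the $d_k$ along any path of $T$ sum to at most $4n$. With (\ref{path}), this gives $1/(4n^2)\le\sum_{k\in T}|z_k|^2/d_k\le2$ for every unit $x\perp\one$ and $z=B^Tx$.

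Let $a=c/n^2\le1/2$, and suppose that $\Delta(s)x=0$ for some $s,x$ as in Lemma \ref{l6}. Then $|s|\le C$ and
\begin{equation}\label{root}
s+\Lambda(s+\beta)F(s)=0,\qquad \Lambda=\sum_{k\in T}e^{-s\tau_k}|z_k|^2/d_k .
\end{equation}
For small $\tau_1$ we have $1/(8n^2)\le|\Lambda|\le4$ and $|\arg\Lambda|\le\tau_1|s|$. Moreover $s\ne0$. Indeed, if $\beta=1$ then $0\in\spec S$, and if $\beta=0$ then the left-hand side of (\ref{root}) equals $\Lambda$ at $s=0$.

Put $y=s/(s+\beta)$, so that $F(s)=-y/\Lambda$. We claim that, for small $c$ and a constant $c_1>0$ independent of $c$,
\[
|y|^2\ge c_1|\Lambda|,\qquad \re y\ge|y|^2/2,\qquad |\im y|\le|y|^2/|s| .
\]
This is clear if $\beta=0$. If $\beta=1$, then $s^2=-\Lambda(s+1)\,sF(s)$, and $sF(s)\to1$ as $s\to0$. So $|s|^2/|\Lambda|$ is bounded below by a positive constant. This gives the first inequality, and also $|s|^2\ge2a$ for small $c$. The other two inequalities follow from $y=(|s|^2+s)/|s+1|^2$.

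For small $\tau_1$, the claim yields $-\re F(s)=\re(y/\Lambda)\ge|y|^2/(4|\Lambda|)$ and $1+|F(s)|^2\le C|y|^2/|\Lambda|^2$. By (\ref{theta}), $\re s\le-c_2|\Lambda|\le-c_2/(8n^2)$, with $c_2>0$ independent of $c$. This contradicts $\re s\ge-a$ if $c<c_2/8$, so Lemma \ref{l6} applies.
\end{proof}

\begin{remark}{\bf (Constant demand)}
The proof of Theorem \ref{th3} also holds for $q=0$ and $\beta=1$. In that case (\ref{np}) is the passive PI controller $(1+1/s)/d_k$. The slowdown in Theorem \ref{th1} therefore arises only when the demand varies in time.
\end{remark}

\section{Conclusions}

Under Assumption \ref{a1} and small independent delays, the best rate that the controllers of \cite{DP} can achieve on a line or a ring is $e^{-\Theta(n)}$. A polynomial rate is recovered by giving up passivity, or by attaching a dead end to every node of the line. The limitation was proved for passive linear controllers whose dynamics consist of the internal model alone, and the proof uses delays that differ from edge to edge. It remains open what passive controllers of higher order can achieve, what the best rate is when all edges share one delay, and whether Assumption \ref{a1} can be dropped when $S$ is singular.

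\end{document}
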